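# On the Approximability of Distinct (l, α)-Diversity for Privacy Preserving Data Publishing

Claude

*Autonomous unpublished manuscript*

## Abstract

Distinct (l, α)-diversity asks that every group of a published table contain l different sensitive values and have total weight at least α. Sun, Li and Wang proved that meeting this requirement with the fewest suppressed entries is NP-hard over a binary alphabet, using (l, α) = (2, 6). We show that even very rough approximation is hard. For every fixed (l, α) ≠ (1, 0), no polynomial-time algorithm has a polylogarithmic ratio unless 3SAT with ν clauses is solvable in time $2^{\sqrt{\nu}\,\mathrm{polylog}\,\nu}$. Under the Almost-Exponential Time Hypothesis, the ratio $2^{(\log n)^{1-\eta}}$ on tables with n records is also excluded, for every η > 0. For l ≤ 2 both bounds hold on entirely binary tables. When l, α and the sensitive domain are part of the input, we determine the best exponent: ratio n is achievable, and ratio $n^{1-\eta}$ is NP-hard even with binary quasi-identifiers and four sensitivity categories.

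## 1 Introduction

A table without names can still be linked to individuals through attributes such as age and postal code. The k-anonymity model [22] counters this by hiding entries until each record agrees with k − 1 others on these attributes. Such a group may nevertheless share one sensitive value, so l-diversity [14] also asks for variety within it. Sun, Li and Wang [21] added a lower bound α on the total weight of the group's values, where less sensitive values weigh more.

Every hidden entry is lost to the analyst, and the publisher wants to hide as few as possible. The main theorem of [21] shows that finding the exact minimum is NP-hard. It leaves open how close an efficient algorithm can come.

### 1.1 Motivation

The known results suggest that small privacy parameters should allow a small approximation ratio.

**k-anonymity:** The problem is NP-hard for k ≥ 3 [16], and APX-hard for k = 3 on binary tables [4]. It has an O(k)-approximation [2], so the ratio is constant for fixed k.

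**Frequency-based l-diversity:** Here no value may occupy more than a 1/l fraction of a group. The problem is polynomial for l = 2 [13] and NP-hard for l ≥ 3 [24]. Dondi, Mauri and Zoppis [8] proved an inapproximability factor of c ln l, which is again a constant for fixed l.

**Distinct (l, α)-diversity:** To our knowledge, only NP-hardness [21] has been published. This model differs from the other two because a shortage of one sensitive value can force very large groups. In Table 1, each of the first three records differs from the last in a single entry. Yet distinct (2, 1)-diversity allows only one group, and all twelve entries must be suppressed.

| A₁ | A₂ | A₃ | Disease (weight) |
|---|---|---|---|
| 1 | 0 | 0 | HIV (0) |
| 0 | 1 | 0 | HIV (0) |
| 0 | 0 | 1 | HIV (0) |
| 0 | 0 | 0 | Flu (1) |

Table 1: A rare value limits the number of groups

We turn this effect into a lower bound and prove three results.

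- For every fixed (l, α) ≠ (1, 0), a polylogarithmic ratio would solve 3SAT in time $2^{\sqrt{\nu}\,\mathrm{polylog}\,\nu}$. Under the Almost-Exponential Time Hypothesis, even the ratio $2^{(\log n)^{1-\eta}}$ is impossible (Theorem 1, Corollary 1). This includes the exact setting of [21]: binary tables with (l, α) = (2, 6).
- With l, α and the sensitive domain in the input, the ratio $n^{1-\eta}$ is impossible unless P = NP (Theorem 2).
- The ratio n is always achievable (Theorem 3), so the exponent in Theorem 2 is optimal.

The first result needs a stronger assumption than P ≠ NP. The second needs a sensitive attribute that is not binary.

## 2 Preliminaries

A table T has n records, m quasi-identifier (QI) attributes and one sensitive attribute. Each sensitive value has a weight in [0, 1]. As in [21], the most sensitive category has weight 0 and the least sensitive has weight 1. The *uniform scheme* with four categories has weights 0, 1/3, 2/3 and 1. A release replaces some QI entries by ∗, and its *QI-groups* are the classes of records that then have identical QI entries.

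**Definition 1 (distinct (l, α)-diversity [21])** *A set of records is admissible if it contains at least l different sensitive values and the weights of its records sum to at least α. A release is distinct (l, α)-diverse if all its QI-groups are admissible. The least number of stars in such a release is denoted by OPT.*

A superset of an admissible set is admissible. We assume that T is admissible, since otherwise there is no solution. For a set G of records, let d(G) be the number of QI attributes that are not constant on G.

**Proposition 1** *OPT is the minimum of $\sum_G |G|\,d(G)$ over all partitions of T into admissible sets.*

**Proof:** In a QI-group, every attribute that was not constant is suppressed in every record. Conversely, given a partition, suppress exactly these attributes in each part. The resulting QI-groups are unions of parts, so they are admissible. ■

**Definition 2 (Almost-ETH [15])** *The Almost-Exponential Time Hypothesis states that for no γ > 0 can 3SAT with ν clauses be decided in time $O(2^{\nu^{1-\gamma}})$.*

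This is equivalent to the same statement with ν counting variables [15, Lemma 4]. We do not use the original Exponential Time Hypothesis, which [15] reports to have been refuted.

We use three published results.

**Dinur's PCP theorem** ([7]; in this form [15, Theorem 6]). There are constants ε > 0 and D, and a polynomial-time map from 3SAT formulas ψ with ν clauses to 3SAT formulas φ with M ≤ ν polylog ν clauses, with the following properties. Each variable occurs in at most D clauses of φ. If ψ is satisfiable, so is φ. Otherwise every assignment violates at least εM clauses of φ.

Padding short clauses with fresh variables changes only the constants. We therefore assume that each clause of φ has three different variables.

**The Motzkin–Straus theorem** [17]. If a graph has no clique with more than w vertices, then two independent samples from any one distribution on its vertices are adjacent with probability at most 1 − 1/w.

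**Harris's inequality** [10]. If the elements of a finite set are selected independently, then the probability that several decreasing events all occur is at least the product of their probabilities.

## 3 The hardness of distinct (l, α)-diversity

### 3.1 Fixed parameters

Our records will be cliques of size 2r in a graph, and our attributes will be cliques of size r. For a family G of 2r-cliques, let ∂G be the set of all r-subsets of its members. We first show that ∂G is large when the graph has no large clique. The inequality is of the type proved in [20], and the proof follows the entropy approach to Turán problems of Chao and Yu [6].

**Proposition 2** *Suppose that a graph has no clique with more than ω vertices, where ω ≥ 2r. Then every family G of 2r-cliques satisfies*

$$|\partial G|\ \ge\ \binom{\omega}{r}\left(|G|\Big/\binom{\omega}{2r}\right)^{1/2}.$$

**Proof:** Assume that G is not empty. Let $(Y_1,\dots,Y_{2r})$ be a uniformly random member of G in uniformly random order. Put $h_j=H(Y_j\mid Y_1,\dots,Y_{j-1})$, with natural logarithms.

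Fix j < 2r and condition on $Y_1,\dots,Y_{j-1}$. Then $Y_j$ and $Y_{j+1}$ have the same law P. It is supported on the common neighbourhood of the fixed vertices, where cliques have at most w = ω − j + 1 vertices.

The vertices $Y_j$ and $Y_{j+1}$ are always adjacent. Under P × P, adjacency has probability at most 1 − 1/w by the Motzkin–Straus theorem. Their mutual information is the relative entropy of their joint law with respect to P × P, so it is at least −ln(1 − 1/w). Averaging over the conditioning gives

$$h_j-h_{j+1}\ \ge\ \ln(\omega-j+1)-\ln(\omega-j).$$

Thus $a_j=h_j-\ln(\omega-j+1)$ is nonincreasing in j. By the chain rule,

$$\sum_{j\le 2r}a_j=\ln\frac{|G|}{\binom{\omega}{2r}},\qquad \sum_{j\le r}a_j\le\ln\frac{|\partial G|}{\binom{\omega}{r}}.$$

By monotonicity, the second sum is at least half of the first. ■

Next we construct the graph from φ. When φ is satisfiable, every record must fit into a cheap group, although the reduction does not know a satisfying assignment. We arrange this by secret sharing, following the "computation in the head" idea of [11].

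All arithmetic on bits is modulo 2. For each variable x introduce three bits $x^1,x^2,x^3$, called its *shares*. Their sum represents x. A clause C on the variables x, y, z is violated exactly when $(x+c_1)(y+c_2)(z+c_3)=1$, for suitable constants $c_1,c_2,c_3$. Since $3c_i=c_i$, this product equals

$$\sum_{h\in\{1,2,3\}^3}t_{C,h},\qquad\text{where } t_{C,h}=(x^{h_1}+c_1)(y^{h_2}+c_2)(z^{h_3}+c_3).$$

Call each pair (C, h) a *cell*. There are N = 27M cells. For any two cells (C, h) and (C, h′) of the same clause, introduce one *link* bit $f_{C,\{h,h'\}}$. The cell (C, h) *sees* the three shares in $t_{C,h}$ and its own 26 links. Its equation is

$$\sum_{h'\ne h}f_{C,\{h,h'\}}=t_{C,h}.\tag{1}$$

**Definition 3 (view graph)** *A view is a cell together with an assignment to the 29 bits it sees that satisfies (1). The graph Γ has the views as vertices. Two views are adjacent if their cells differ and they agree on all common bits.*

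Thus Γ has $2^{28}N$ vertices. A clique with cell set U is the same thing as an assignment to the bits seen by U that satisfies the equations of U.

**Definition 4 (safe set)** *A set U of cells is safe if every variable has a share that no cell of U sees. Let b(U) be the number of bits seen by U, minus |U|.*

**Proposition 3**

*(a) If ψ is unsatisfiable, then every clique of Γ has at most (1 − ε/27)N vertices.*

*(b) If U is safe, then exactly $2^{b(U)}$ cliques have cell set U.*

*(c) If ψ is satisfiable, then there is a random N-clique of Γ that contains each clique with a safe cell set U with probability exactly $2^{-b(U)}$.*

**Proof:** (a) Extend the bit assignment of a clique arbitrarily, and give each variable the sum of its shares. Suppose that the clique uses all 27 cells of C. Adding their equations cancels every link and gives $\sum_h t_{C,h}=0$, so C is satisfied. Hence the clique misses a cell in each of at least εM clauses.

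(b) The 27 cells of a clause see all shares of its variables, so U omits a cell of every clause. For each cell of U, choose one link to an omitted cell. No other cell of U sees this link. All other seen bits may be set freely, and the equations then determine the |U| chosen links.

(c) We use the following standard fact. In a connected graph, any prescribed bits at the vertices with sum zero can be obtained as the sums of bits placed on the incident edges.

Fix a satisfying assignment of φ. Choose the shares of each variable independently and uniformly, subject to having the correct sum. For each clause we then have $\sum_h t_{C,h}=0$, so by the fact its equations have a solution in the links. Choose such a solution uniformly and independently for each clause. This defines an N-clique.

Let U be safe, and suppose that it sees σ shares and λ links. It sees at most two shares of each variable, so these σ shares are independent and uniform.

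Now condition on all shares. We claim that every assignment to the λ seen links that satisfies the equations of U extends to a solution of all equations. Consider a clause C, and let W be its set of cells in U. The other cells of C form a nonempty complete graph whose internal links are still free. Adding the equations of W shows that the links leaving W sum to $\sum_{h\in W}t_{C,h}$. The sums still required at the other cells therefore add up to $\sum_h t_{C,h}=0$, and the fact proves the claim.

A linear projection of the uniform distribution on an affine space is uniform on its image. So the seen links are uniform over the solutions of the equations of U. As in (b), there are $2^{\lambda-|U|}$ of these. Each clique on U therefore has probability $2^{-\sigma}\,2^{-(\lambda-|U|)}=2^{-b(U)}$. ■

From now on N is sufficiently large, and r is an integer with

$$\sqrt N\log N\ \le\ r\ \le\ N/\log N.\tag{2}$$

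Put $E=r^3/N^2+\log N$. By (2), $E=o(r^2/N)$, and hence also E = o(r).

**Proposition 4** *There are an integer b with 0 ≤ b ≤ 56r and a family 𝒰 of safe sets of size 2r such that b(U) = b for all U ∈ 𝒰 and*

$$|\mathcal U|\ \ge\ \binom N{2r}e^{-O(E)}.$$

*They can be found in time $2^{O(r\log N)}$.*

**Proof:** Call three cells a *bad triple* if they see the three different shares of one variable. A cell sees at most one share of each variable, so a set is safe exactly when it contains no bad triple. Each share is seen by at most 9D cells. Hence there are at most $3M(9D)^3=O(N)$ bad triples.

Select each cell independently with probability ρ = 4r/N. By Harris's inequality, the selected set is safe with probability at least

$$(1-\rho^3)^{O(N)}=e^{-O(r^3/N^2)}.$$

By the Chernoff bound, it has fewer than 2r cells with probability at most $e^{-r/2}$.

Subsets of safe sets are safe, so the fraction of j-sets that are safe is nonincreasing in j. The fraction for j = 2r is therefore at least $e^{-O(r^3/N^2)}-e^{-r/2}=e^{-O(E)}$. On safe sets of size 2r, b(U) lies between 0 and 56r. Enumerate these sets and keep those with the most frequent value. ■

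**Theorem 1** *Fix an integer l ≥ 1 and a number α ≥ 0 with (l, α) ≠ (1, 0). Fix a finite sensitive domain with at least l values, including one of weight 0 and one of weight 1. Consider the optimal distinct (l, α)-diversity problem on tables with binary QI attributes.*

*(i) If it has a polynomial-time approximation with ratio $(\log n)^{O(1)}$, then 3SAT with ν clauses is solvable in time $2^{\sqrt\nu\,\mathrm{polylog}\,\nu}$.*

*(ii) If it has a polynomial-time approximation with ratio $2^{(\log n)^\theta}$, where 0 < θ < 1, then 3SAT with ν clauses is solvable in time $2^{\nu^{1/(2-\theta)}\,\mathrm{polylog}\,\nu}$.*

For l ≤ 2 the sensitive domain may be {0, 1}, and then the whole table is binary. The excluded pair (1, 0) imposes no constraint.

**Proof:** Given ψ, build φ and Γ. Formulas with bounded N are decided directly. Take r satisfying (2), and take 𝒰 and b from Proposition 4. The table T is defined as follows.

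- There is one QI attribute for each r-clique of Γ.
- There is one *main record* for each 2r-clique whose cell set belongs to 𝒰. It has entry 1 at the r-cliques it contains and entry 0 elsewhere. All main records have the same sensitive value, of weight 0.
- There are $K=N2^b$ *kits*. A kit consists of one record for each sensitive value and ⌈α⌉ further records of weight 1. All its QI entries are 0.

A kit is admissible and has constant size κ. By Proposition 3(b), the number of main records is $n_0=|\mathcal U|2^b$. For large N we have

$$|\mathcal U|\ge (N/2r)^{2r}e^{-o(r)}\ge\kappa N,$$

so $n=n_0+\kappa K\le 2n_0$. Also $n_0\le2^{N+56r}<e^N$. The table has size $2^{O(r\log N)}$ and is built in that time.

Put $A=\binom Nr$ and δ = ε/27. We prove that

$$\mathrm{OPT}\le 2n_0A\ \text{ if ψ is satisfiable},\qquad \mathrm{OPT}\ge 2n_0A\,e^{\delta r^2/(4N)}\ \text{ otherwise}.\tag{3}$$

"⇒" Suppose that ψ is satisfiable. Draw K independent N-cliques from the distribution of Proposition 3(c). A given main record lies in none of them with probability $(1-2^{-b})^K\le e^{-N}<1/n_0$. Hence there are K such cliques that together contain every main record.

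Form one group for each of these cliques. Give it one kit, and assign each main record to the group of one clique that contains it. Every group is admissible. An attribute can be nonzero in a group only if it is an r-subset of that group's N-clique. So d(G) ≤ A for every group, and $\mathrm{OPT}\le nA\le2n_0A$.

"⇐" Suppose that ψ is unsatisfiable, and consider any partition into admissible sets. A set of main records alone has one sensitive value and weight 0. It is not admissible, because (l, α) ≠ (1, 0). Every part therefore contains a kit record.

This has two consequences. First, there are at most κK parts. Second, every part G contains an all-zero QI vector, so $d(G)=|\partial G_0|$, where $G_0$ is its set of main records.

Call a part *large* if $|G_0|\ge n_0/(2\kappa K)$. The other parts hold at most $n_0/2$ main records in total. A large part satisfies

$$|G_0|\ \ge\ \frac{|\mathcal U|}{2\kappa N}\ \ge\ \binom N{2r}e^{-O(E)}.$$

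Let ω = ⌊(1 − δ)N⌋, which is at least 2r. Propositions 3(a) and 2 give

$$\frac{d(G)}A\ \ge\ e^{-O(E)}\,\Lambda^{1/2},\qquad\text{where }\ \Lambda=\frac{\binom N{2r}\big/\binom Nr^2}{\binom\omega{2r}\big/\binom\omega r^2}=\prod_{i=0}^{r-1}\frac{1-r/(N-i)}{1-r/(\omega-i)}.$$

For 0 ≤ x ≤ y < 1 we have $(1-x)/(1-y)\ge e^{y-x}$. Moreover,

$$\frac r{\omega-i}-\frac r{N-i}=\frac{r(N-\omega)}{(\omega-i)(N-i)}\ \ge\ \frac{\delta r}N.$$

Hence $\Lambda\ge e^{\delta r^2/N}$. The large parts hold at least $n_0/2$ records, so the partition costs at least

$$\frac{n_0}2\,A\,\exp\!\Big(\frac{\delta r^2}{2N}-O(E)\Big).$$

Since $E=o(r^2/N)$, this proves (3).

It remains to choose r. An algorithm with ratio below $e^{\delta r^2/(4N)}$ decides ψ by (3), in time $\mathrm{poly}(\nu)+2^{O(r\log N)}$. Recall that log n = O(r log N) and N ≤ ν polylog ν.

For (i), take $r=\lceil\sqrt N\log N\rceil$. The gap is $e^{\Omega(\log^2N)}$, whereas $(\log n)^{O(1)}\le N^{O(1)}$.

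For (ii), take $r=\lceil N^{1/(2-\theta)}\log N\rceil$, which satisfies (2). Then

$$r^2/N\ \ge\ r^\theta(\log N)^{2-\theta},\qquad (\log n)^\theta=O\big(r^\theta(\log N)^\theta\big).$$

As θ < 1, the gap again exceeds the ratio for large N. ■

**Corollary 1** *Assume Almost-ETH. In the setting of Theorem 1, and for every η > 0, no polynomial-time algorithm has ratio $2^{(\log n)^{1-\eta}}$. In particular, this holds for distinct (2, 6)-diversity over the alphabet {0, 1}.*

**Proof:** We may assume η < 1. Apply (ii) with θ = 1 − η, and note that 1/(2 − θ) < 1. ■

The model of p-sensitive k-anonymity [23] requires at least k records and p different sensitive values in each QI-group.

**Corollary 2** *The conclusions of Theorem 1 and Corollary 1 hold for p-sensitive k-anonymity with any fixed k ≥ p ≥ 2, binary QI attributes and p sensitive values.*

**Proof:** Let a kit contain k records of each value. The proof used only three properties: kits are admissible and have constant size, supersets of admissible sets are admissible, and main records alone are not admissible. All three still hold. ■

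### 3.2 Parameters in the input

When the parameters may grow, we obtain a larger gap assuming only P ≠ NP. The dummy values below adapt a scheduling gadget of Lenstra, Shmoys and Tardos [12].

**Theorem 2** *Let l, α and the sensitive domain be part of the input. For every η > 0, it is NP-hard to approximate optimal distinct (l, α)-diversity within $n^{1-\eta}$. This holds even with binary QI attributes and the uniform scheme with four categories.*

**Proof:** We reduce from the following NP-complete problem [9].

*3-Dimensional Matching:* Given disjoint sets X, Y, Z of size q and τ triples in X × Y × Z, do some q of the triples cover all elements?

We may assume that each x ∈ X lies in deg(x) ≥ 1 triples. Give each element of Y ∪ Z its own sensitive value, of weight 1/3. Give each x ∈ X its own deg(x) − 1 *dummy* values, of weight 2/3. Let I be the set of all these values. Then |I| = τ + q, and the total weight of I is 2τ/3. Set

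$$l=|I|+3,\qquad \alpha=l+2\tau/3.$$

Add a value s of weight 0, a value f of weight 2/3, and values $g_1,\dots,g_l$ of weight 1.

There are τ QI attributes, and R is an integer chosen below. For the t-th triple (x, y, z), create a block $B_t$ of records whose QI vector is the t-th unit vector. The block contains:

- R records with value s;
- one record for each of $g_1,\dots,g_l$, y and z;
- one record for each dummy value of x, and τ − deg(x) + 1 records with value f.

Its weight is l + 2/3 + 2τ/3 = α + 2/3. Finally, create a block $B_0$ with the zero QI vector. It contains one record with value s, one with value f, and ⌈α⌉ with value $g_1$.

"⇒" Suppose that a perfect matching exists. From each matched block, move the records y and z to $B_0$. For each x, move one dummy record from each of its deg(x) − 1 unmatched blocks, using different dummy values.

Each $B_t$ with t ≥ 1 keeps weight α and the values $g_1,\dots,g_l$, and needs no stars. The enlarged $B_0$ has l different values and weight at least α. It has O(τ) records, so OPT = O(τ²).

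"⇐" Suppose that some partition into admissible sets costs less than R. Then each $B_t$ with t ≥ 1 has an s-record in a part with d = 0. That part lies inside $B_t$ and has weight at least α. So the remaining records of $B_t$ weigh at most 2/3 in total.

Consider a part G that meets $B_0$. It receives weight at most 2/3 from each $B_t$ with t ≥ 1, so it contains none of $g_2,\dots,g_l$. To have l different values, it must contain all of I.

The weight of I is 2τ/3. Hence each of the τ blocks supplies weight exactly 2/3 in values from I, and no value of I is supplied twice. Each block thus supplies either one dummy value or both its y and its z. The dummies of x use all but one of the triples containing x. The q remaining triples cover X and supply all of Y ∪ Z, so they form a perfect matching.

Take $R=\tau^c$ for a constant c ≥ 3. Then $n=O(\tau^{c+1})$, and the gap is $\Omega(\tau^{c-2})$. If c − 2 > (1 − η)(c + 1), the gap exceeds $n^{1-\eta}$ for large τ. ■

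## 4 The anonymization algorithm

The forest construction of Aggarwal et al. [2] gives a matching upper bound. The distance between two records is the number of QI attributes on which they differ.

**Algorithm 1: Forest(l, α)**

1. Make each record a component, with itself as root.
2. While some component C is not admissible:
   - join its root v by an edge to a nearest record u outside C;
   - let the merged component keep the root of the component of u.
3. In each component, suppress the attributes that are not constant.

**Theorem 3** *For all l, α, weights and alphabets, Algorithm 1 runs in polynomial time and uses at most n · OPT stars.*

**Proof:** Since T is admissible, the record u always exists, and there are fewer than n merges.

Let $G^*(v)$ be the part containing v in an optimal partition. When v is the root in step 2, $G^*(v)$ is not contained in C, because C is not admissible. So the new edge has length at most $d(G^*(v))$. After this step v is never a root again. The forest therefore has total length at most $\sum_v d(G^*(v))=\mathrm{OPT}$.

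An attribute that is not constant on a final component G changes along some edge of its tree. Hence d(G) is at most the length of that tree, and

$$\sum_G|G|\,d(G)\le n\sum_G d(G)\le n\cdot\mathrm{OPT}.\qquad ■$$

## 5 Related Work

The model and the theorem strengthened here are due to Sun, Li and Wang [21]. Blocki and Williams [3] proved NP-hardness for other forms of diversity with binary QI attributes. Xiao, Yi and Tao [24] gave an lm-approximation for frequency-based l-diversity. These results, and those of [4, 8], give no lower bound that grows with the table while the privacy parameters stay fixed.

Encoding a formula by partial assignments of size about $\sqrt N$ or more is the birthday repetition of Aaronson, Impagliazzo and Moshkovitz [1]. Braverman et al. [5] applied it to Densest k-Subgraph, with an entropy analysis. Manurangsi [15] obtained the factor $2^{(\log n)^{1-\eta}}$ for that problem under Almost-ETH. His reduction is the closest precedent for ours. Related conditional bounds are known for hypergraph partitioning with a balance constraint [19].

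In the reductions of [5, 15], a satisfying assignment gives one dense piece of the instance. An anonymization must place every record, and Proposition 3(c) makes this possible by covering all main records with cheap groups. The graph Γ is a consistency graph of the kind introduced by Feige et al. [18], applied to a secret-shared formula.

## 6 Conclusion and future work

With its parameters in the input, distinct (l, α)-diversity has an n-approximation, and no $n^{1-\eta}$-approximation unless P = NP. Fixing the parameters does not make it behave like k-anonymity. With binary QI attributes and any fixed (l, α) ≠ (1, 0), almost-polynomial ratios remain impossible under Almost-ETH.

Several questions remain. For fixed parameters, we have not ruled out a constant ratio assuming only P ≠ NP, and there is a gap between Corollary 1 and Theorem 3. Our proofs also do not cover the entropy and recursive variants of [21], in which adding records to a group can destroy admissibility.
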